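# Quadratically Slow Asynchronous Recall in an Associative Memory Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Komlós and Paturi showed that if Hopfield's model stores m < n/(4 log n) random n-bit patterns, then each pattern attracts every state within a linear distance, whatever the order of the updates. They bounded the synchronous time by O(log log n), but their asynchronous argument yields only the O(n²) bound that comes from the energy. We show that the exponent 2 cannot be lowered. For a worst-case starting state and update order, the following hold with probability 1 − o(1):

- If (log n)²⁰ ≤ m ≤ n^{2/3}, then near every stored pattern the system can make n²/(log n)³¹ state changes while never having more than o(n) errors. This is optimal up to the logarithmic factor.
- If n^{2/3} ≤ m < n/(4 log n), then near a given stored pattern it can make n^{5/2}m^{−3/4}/(log n)^{O(1)} such changes. This is always at least n^{7/4−o(1)}.

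**Keywords**—Neural networks, Associative memory, Asynchronous dynamics, Convergence time, Local search, Random quadratic forms.

## 1. INTRODUCTION

An associative memory should correct the errors in a stored pattern, and it should do so quickly. For the model of Hopfield (1982) with random patterns, Komlós and Paturi (1988) proved both properties when the neurons act simultaneously. When the neurons act one at a time, in an unspecified order, they proved only the first.

One might expect speed to come for free. Near a stored pattern a typical neuron receives an input of order n that points to its correct value, so a typical correction lowers the energy by order n. Since the whole energy range is of order n², this suggests O(n) state changes.

We show that an unfavorable order can produce almost n² state changes, for a wide range of m. The weights are the ordinary Hebbian weights of random patterns, and we choose only the starting state and the order. The slow trajectory lies entirely inside the domain of attraction found by Komlós and Paturi.

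Sections 2 and 3 describe the model and earlier work. Section 4 states the results, and Sections 5 and 6 prove them.

## 2. THE MODEL

The *fundamental memories* v¹, …, v^m are independent uniform vectors in {−1, 1}ⁿ. The weights are

$$w_{ij}=\sum_{t=1}^m v_i^tv_j^t\quad(i\ne j),\qquad w_{ii}=0 .$$

In state y, an asynchronous update of neuron i replaces y_i by the sign of Σ_j w_{ij}y_j, where sign(0) = +1. An update that changes the state is a *flip*, and a sequence of successive flips is a *run*. We count only flips, so no time can be gained by updating neurons that do not move.

The energy is E(y) = −½Σ w_{ij}y_iy_j. The *gain* of neuron i is the integer

$$\gamma_i(y)=-y_i\sum_j w_{ij}y_j .$$

A neuron with positive gain flips when it is updated, and the energy then drops by 2γ_i(y).

For a fundamental memory x, let **T(x)** be the largest number of flips in a run all of whose states lie within Hamming distance n/√(log log n) of x.

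### Notations

We write **L = log n** (natural logarithm). The scalar product is (a, b), and ‖a‖ is the Euclidean norm. A *random sign vector* has independent uniform ±1 components. The constants in O, Ω and Θ are absolute, and n is assumed large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every fixed power of 1/n.

## 3. PREVIOUS RESULTS

### 3.1. Domains of Attraction

McEliece, Posner, Rodemich and Venkatesh (1987) determined when the fundamental memories are stable and analyzed the correction of random errors. For arbitrary errors, Komlós and Paturi (1988, Theorems 2 and 7) proved the following.

*There is ρ > 0 such that, for m < n/(4 log n) and with probability 1 − o(1), every state within distance ρn of a fundamental memory converges to it. It does so in O(log log n) synchronous steps, and also under every asynchronous order in which each neuron keeps getting turns.*

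Thus every run counted by T(x) is the beginning of a successful recall of x.

### 3.2. Convergence Time

Bounding the number of flips by means of the energy is a classical method; see Fogelman, Goles and Weisbuch (1983) and Floréen (1991). In our setting it gives O(n²). Exponentially long runs are known for specially designed symmetric weights (Haken & Luby, 1988; Goles & Martínez, 1989), but those constructions say nothing about random memories.

For independent bounded weights with bounded densities, Angel, Bubeck, Peres and Wei (2017) proved a polynomial upper bound on all runs and conjectured a nearly linear one. Hebbian weights are discrete and dependent, so they fall outside that setting. Orders that favor small gains, called reluctant dynamics, have been studied numerically for spin glasses; see Liu and Kunisky (2025).

We know of no earlier superlinear lower bound on the number of flips for random Hebbian weights, even for runs that may visit the whole state space.

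## 4. PRESENT WORK

### 4.1. Summary

An ordinary correction releases energy of order n in one flip. We make the system spend a substantial part of this energy in very small amounts. There are three steps.

- **Preparation.** We place o(n) errors so that the signal of the memory is nearly cancelled on a large set of neurons, the *helpers*. Many of the errors, the *drivers*, still have a gain of order n.
- **Chains.** Before a driver is corrected, about n/√m helpers are flipped. Correcting the driver lets them flip back in reverse order. Each of these helper flips has gain O(√m).
- **Subdivision.** A flip of j with gain G is replaced by three flips i, j, i, each with gain about G/3. This is repeated until the gains are small.

Retracing a path after flipping one further coordinate is the device behind the example of Klee and Minty (1972) and many later exponential constructions. Here the necessary couplings must be found among random weights. We also use the standard greedy method of vector balancing (see Spencer, 1977).

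### 4.2. Results

**Main Lemma (Slow Descent).** *Let L²⁰ ≤ m ≤ n/L²⁰, and put*

$$\Delta=L^9\max\{1,\;m^{3/4}n^{-1/2}\}.$$

*With probability 1 − o(1), for every fundamental memory x there is a run within distance n/√(log log n) of x in which the flips of gain at most Δ have total gain at least n²/L²².*

**Theorem 1 (Quadratic Recall Time).** *Let L²⁰ ≤ m ≤ n^{2/3}. With probability 1 − o(1), every fundamental memory x satisfies*

$$n^2/L^{31}\le T(x)\le n^2 .$$

*The upper bound holds for all runs from all starting states.*

In particular, some neuron can be made to change its state n/L³¹ times during a single recall. From the same starting state, the synchronous system finishes in O(log log n) steps.

**Theorem 2.** *Let n^{2/3} ≤ m ≤ n/L²⁰. With probability 1 − o(1), every fundamental memory x satisfies*

$$T(x)\ge n^{5/2}m^{-3/4}/L^{31}.$$

The last theorem reaches the largest load in the Komlós–Paturi theorem. It concerns one memory, specified in advance.

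**Theorem 3 (Heavy Loads).** *Let n/L²⁰ < m < n/(4L). With probability 1 − o(1),*

$$T(v^1)\ge n^{7/4}/L^{100}.$$

**Remark.** The powers of L have not been optimized. The starting state and the order depend on the memories, and we claim nothing about random orders. For m much larger than n^{2/3}, a gap remains between our lower bounds and n².

## 5. PROOFS

Fix a fundamental memory, say x = v¹. Multiplying the ith component of all memories and states by x_i preserves gains and distances. The runs we construct have only positive gains, so we may assume x = (1, …, 1). For the Main Lemma the construction succeeds w.o.p., which permits a union bound over x.

Following Komlós and Paturi, put u_i = (v_i¹, …, v_i^m). The first component of u_i is 1, and all other components are independent random signs. Let

$$c(y)=\sum_i y_iu_i,\qquad a_i=-y_iu_i .$$

Flipping i adds 2a_i to c(y). Moreover,

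$$E(y)=\tfrac12\bigl(nm-\|c(y)\|^2\bigr),\qquad \gamma_i(y)=m+(a_i,c(y)).\tag{1}$$

Flipping i reverses the signs of a_i and γ_i, while

$$\text{flipping } j\ne i \text{ adds } 2(a_i,a_j) \text{ to } \gamma_i.\tag{2}$$

Throughout Section 5 we assume L²⁰ ≤ m ≤ n/L²⁰ and set

$$P=\lfloor n/L^8\rfloor,\qquad g=\Bigl\lfloor \frac{n}{\sqrt m\,L^{14}}\Bigr\rfloor,\qquad M=\max(g,m),\qquad k=\min(g,m).$$

There will be P drivers, and the chains will have length g. Note that L²⁰ ≤ k ≤ M ≤ n/L²⁰ and Δ ≤ √m. Define integers q, K, B, d by

$$L^3\le 2^q<2L^3,\qquad ML\le 2^K<2ML,\qquad B=\lceil L^2\rceil,\qquad d=2q .$$

We divide the m coordinates into three parts.

- The first d coordinates form the *type*.
- The *control* part consists of q *coarse* coordinates and B groups of K *fine* coordinates.
- The remaining m′ = m − O(L³) coordinates form the *bulk*.

Accordingly we write u_i = (τ_i, κ_i, β_i) and c(y) = (τ(y), κ(y), β(y)). Let ℓ(y) be the sum of the components of τ(y).

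We shall keep κ(y) near a target κ\*. Each fine group of κ\* equals (1, 2, …, 2^{K−1}), and its coarse part is (2^{K−2}, 2^{K−1}, …, 2^{K+q−3}). Thus ‖κ\*‖ = O(ML⁴).

Let ξ(κ) be κ − κ\* with its coarse coordinates replaced by zeros. Call κ *admissible* if ‖ξ(κ)‖ ≤ L^{7/2} and each coarse coordinate of κ is within 3M of its target.

### 5.1. Probability Estimates

The first three facts are standard. In them, u is a random sign vector and z is fixed.

**Fact 1 (Hoeffding).** Pr(|(u, z)| > t‖z‖) ≤ 2e^{−t²/2}.

**Fact 2.** The fourth moment of (u, z) is at most 3‖z‖⁴. Hence, by symmetry and the Paley–Zygmund inequality, Pr((u, z) ≥ ‖z‖/2) ≥ 3/32.

**Fact 3 (Chernoff).** If independent trials have at least μ expected successes, then the probability of fewer than μ/2 successes is at most e^{−μ/8}.

**Fact 4.** Let 0 < a ≤ 1 ≤ b. If nonnegative numbers satisfy N_{s+1}² ≤ N_s² − 2aN_s + b, then

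$$N_s\le\max\{N_0-as/2,\;2b/a\}.$$

Indeed, N_s ≥ b/a implies N_{s+1} ≤ N_s − a/2, and N_s < b/a implies N_{s+1} ≤ 2b/a.

**Lemma 1.** *There is an absolute constant θ ∈ (0, 1) with the following property. Let f ∈ {−1, 1}^{m′}, and let e be orthogonal to f. With probability at least θ, a random sign vector β satisfies*

$$\sqrt m\le(\beta,f)\le2\sqrt m,\qquad -L\|e\|\le(\beta,e)\le-\theta\|e\|.\tag{3}$$

**Proof.** The event A that the first condition holds has probability Ω(1), by the central limit theorem. This settles the case e = 0. Otherwise we may assume f = (1, …, 1) and ‖e‖ = 1.

Condition on A. The components of β are then exchangeable. The common expectation ϱ of the product of two of them satisfies m′ + m′(m′ − 1)ϱ ≤ 4m, so ϱ ≤ 1/2. The components of e sum to zero. Therefore X = (β, e) has mean 0 and second moment 1 − ϱ ≥ 1/2. Its fourth moment is at most 3/Pr(A) = O(1).

By Hölder's inequality, |X| has mean Ω(1). Since X has mean 0, its negative part also has mean Ω(1). The Paley–Zygmund inequality now shows that X is below a negative constant with probability Ω(1). Finally, X < −L has probability o(1), by Fact 1. ∎

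The next lemma shows that the control coordinates can place the input of a neuron in a short interval, and at the same time push κ toward its target.

**Lemma 2.** *Let κ be admissible, and write ξ = ξ(κ). Let J ⊂ [−ML^{7/2}, ML^{7/2}] be an interval of length D, where L⁴ ≤ D ≤ M. With probability at least D/(250ML⁴), a random sign vector η satisfies*

$$(\eta,\kappa)\in J,\qquad(\eta,\xi)\ge\|\xi\|/3.\tag{4}$$

**Proof.** Set aside a fine group on which ξ has the least Euclidean norm. Since K ≤ 2L, the absolute values of ξ on this group sum to at most √(K/B)‖ξ‖ ≤ ‖ξ‖/10.

First expose η on the other fine groups. By Fact 2, with probability at least 3/32 they contribute at least ½√(1 − 1/B)‖ξ‖ to (η, ξ). This guarantees the second condition in (4). Their contribution to (η, κ) is O(B2^K) = O(ML³).

Next expose the coarse coordinates. The signed sums of their targets come within 2^{K−2} of every number of absolute value at most 2^{K+q−2}, and 2^{K+q−2} ≥ ML⁴/4. So, with probability at least 2^{−q}, the sum exposed so far is within 2^{K−2} + 3qM ≤ 2^{K−1} of the center of J.

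The last group contributes a uniformly distributed odd integer in (−2^K, 2^K), plus an error of at most ‖ξ‖ ≤ D/4. At least D/5 of these 2^K integers bring the sum, without the error, into the middle half of J. Hence (4) has probability at least

$$\frac3{32}\cdot2^{-q}\cdot\frac{D}{5\cdot2^K}\ge\frac{D}{250ML^4}.\qquad∎$$

Let H be a set of neurons chosen according to the types only. A *request* to H consists of a subset I ⊂ H, an admissible κ, and intervals J_i (i ∈ I) as in Lemma 2, all of the same length D. Its *yield* is |I|D/(250ML⁴). A neuron i ∈ I *meets* the request if (4) holds with η = κ_i and J = J_i.

**Lemma 3.** *Let μ ≥ 16 log Z + L⁵. Consider a family of at most Z requests to H, each of yield at least μ. The family may depend on the memories, but it may depend on the vectors κ_i (i ∈ H) only through their sum. Then w.o.p. every request in the family is met by at least μ/2 neurons.*

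**Proof.** Condition on everything except the κ_i, i ∈ H. Each possible value of their sum specifies a fixed family of requests. There are at most (2n + 1)^{q+BK} = e^{O(L⁴)} such values. Apply Lemma 2 and Fact 3 to every request in every one of these families, without conditioning on the sum. The probability that any of them fails is at most e^{O(L⁴)}Ze^{−μ/8}. ∎

In the constructions below we always choose the suitable neuron of least index. If an earlier stage fails, we take the next family of requests to be empty.

### 5.2. Proofs of the Results

**Proof of the Main Lemma.**

**Step 1: Preparation.** In this step we only define certain states. The changes of sign made here are not part of the run.

Expose the types. Each possible type has probability 2^{1−d} ≥ 1/(2L⁶), so w.o.p. each occurs at least n/(4L⁶) times. Among the neurons of type (1, …, 1), choose disjoint pools H₀, H₁, …, H_{⌈L⌉} of size P. Their members are the *helpers*. By (1), a helper i in state +1 has gain

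$$m-(u_i,c(y))=m-\ell(y)-(\beta_i,\beta(y))-(\kappa_i,\kappa(y)).\tag{5}$$

W.o.p. ℓ(x) = (1 + o(1))n. By the central limit theorem and Hoeffding's inequality, w.o.p. at least n/10 non-helpers have a type whose components sum to at least √d. Starting from x, change such neurons to −1 until ℓ first becomes nonpositive. This takes at most n/√d changes. The resulting state y⁰ depends only on the types, and −2d ≤ ℓ(y⁰) ≤ 0.

Let A = (1 − o(1))n be the first component of τ(y⁰). Over the types τ with first component 1 and sum 0, the average of (τ, τ(y⁰)) is

$$A-\frac{\ell(y^0)-A}{d-1}\ge A .$$

Fix such a type τ\* with (τ\*, τ(y⁰)) ≥ A, and call the neurons of this type the *reservoir*. They are all +1 in y⁰, and changing them does not affect ℓ.

We use the reservoir to move κ to its target and to make the bulk inputs of all helpers small. Put p = 2⌈L⌉, and define a norm on ℝ^{m′} by

$$N(z)^2=\|z\|^2+\Bigl(\sum_{i\text{ helper}}(\beta_i,z)^p\Bigr)^{2/p}.$$

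The second term lies between max_i(β_i, z)² and 3 max_i(β_i, z)². Let Γ(z) be half the gradient of N(z)². The second derivative of the squared p-norm in a direction b is at most 2(p − 1)‖b‖_p², by Hölder's inequality. Consequently

$$N(z+z')^2\le N(z)^2+2(\Gamma(z),z')+pN(z')^2.\tag{6}$$

Homogeneity gives (Γ(z), z) = N(z)², and hence ‖Γ(z)‖ ≥ N(z).

Say that a reservoir neuron r *suits* a pair (κ, β) if

$$(\kappa_r,\kappa-\kappa^*)\ge\tfrac12\|\kappa-\kappa^*\|\tag{7}$$

and

$$(\beta_r,\Gamma(\beta))\ge\tfrac12\|\Gamma(\beta)\|,\qquad|(\beta_r,\beta)|\le L\|\beta\|,\qquad N(\beta_r)\le2L\sqrt m.\tag{8}$$

Condition on the helpers and fix the pair. By Facts 1 and 2, the reservoir neurons suit it independently, each with probability at least (3/32)² − o(1). There are at most (2n + 1)^m pairs with integer components in [−n, n], and mL = o(n/L⁶). By Fact 3, w.o.p. every such pair is suited by more than 2P reservoir neurons.

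For s = 1, …, 2P, choose an unused reservoir neuron r_s that suits (κ(y^{s−1}), β(y^{s−1})). Change it to −1, and call the new state y^s. By (6)–(8), Fact 4 applies with a = 1 to two sequences:

- ‖κ(y^s) − κ\*‖, with b = O(L³);
- N(β(y^s)), with b = O(L³m).

By Fact 1, w.o.p. their initial values are O(L³√n + ML⁴) and O(L√(nm)), respectively. Both are o(P). Hence, for P ≤ s ≤ 2P,

$$|\ell(y^s)|\le2d,\qquad\|\kappa(y^s)-\kappa^*\|=O(L^3),\qquad N(\beta(y^s))=O(L^3m).\tag{9}$$

The *drivers* are r_{P+1}, …, r_{2P}. The gain of r = r_s in y^s equals (u_r, c(y^{s−1})) − m. The type contributes at least A − 4dP to this scalar product. The control part contributes O(ML⁶). The bulk contributes O(L⁴m), by (8) and (9). Therefore

$$\gamma_{r_s}(y^s)\ge n/2\qquad(P<s\le2P).\tag{10}$$

All helpers are +1 in every y^s. So this step depends on the control vectors of each pool only through their sum.

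**Step 2: Chains.** The run will pass through y^{2P}, y^{2P−1}, …, y^P. Fix s with P < s ≤ 2P, and write r = r_s. We construct the part of the run from y^s to y^{s−1}.

Let 𝒮 be the set of sums Σ_{i∈S} β_i, where S ⊂ H₀ and |S| ≤ g. Counting either the sets S or the integer vectors gives

$$|\mathcal S|\le(2n+1)^k .$$

For z ∈ 𝒮, let e(z) be its component orthogonal to β_r. Let I(s, z) consist of those i ∈ H₀ for which β_i satisfies (3) with f = β_r and e = e(z). Apply Lemma 1 and Fact 3 to all sign vectors f and all integer vectors z ∈ [−n, n]^{m′}. Since mL = o(P), w.o.p. every set I(s, z) has at least θP/2 members.

Let y be obtained from y^s by changing at most g members of H₀, whose bulk vectors have sum z. Call y *regular* if

$$\kappa(y)\text{ is admissible},\qquad\|e(z)\|\le2m/\theta,\qquad|(z,\beta_r)|\le2g\sqrt m .$$

In that case ‖z‖ = O(M). Write ξ = ξ(κ(y)). Call i *eligible* at y if

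$$i\in I(s,z),\qquad(\kappa_i,\xi)\ge\|\xi\|/3,\qquad0<m-(u_i,c(y))\le\sqrt m.\tag{11}$$

This definition ignores whether i has already been changed.

*W.o.p. there are Ω(kL²) eligible neurons at every regular state.* By (5), the last condition in (11) asks that (κ_i, κ(y)) lie in an interval of length √m with endpoint

$$m-\ell(y)-(\beta_i,\beta(y^s))+2(\beta_i,z).$$

For i ∈ I(s, z) this number is O(L³M). This follows from (9), from |ℓ(y)| ≤ 2d(g + 1), and from

$$|(\beta_i,z)|\le L\|e(z)\|+\frac{|(z,\beta_r)(\beta_i,\beta_r)|}{m'}=O(Lm+g).$$

So being eligible means meeting a request of yield

$$\Omega\Bigl(\frac{P\sqrt m}{ML^4}\Bigr)=\Omega\Bigl(\frac{gmL^2}{M}\Bigr)=\Omega(kL^2).$$

Index these requests by s, by z ∈ 𝒮, and by the integer values of ℓ(y) and κ(y), taking all combinations that obey the stated bounds. This family has size e^{O(kL)}. It depends on the control vectors of H₀ only through their sum. Lemma 3 proves the claim.

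Now start from y^s, and successively flip unused eligible neurons i₁, …, i_g. Let e_t and ξ_t be the values of e and ξ after t flips. By (3) and (11),

$$\|e_{t+1}\|^2\le\|e_t\|^2-2\theta\|e_t\|+m,\qquad\|\xi_{t+1}\|^2\le\|\xi_t\|^2-\tfrac43\|\xi_t\|+4BK.$$

Fact 4 gives ‖e_t‖ ≤ 2m/θ and ‖ξ_t‖ = O(L³). Each coarse coordinate moves by at most 2g in all, and each flip increases (z, β_r) by between √m and 2√m. Thus all these *chain states* are regular.

We must check that an unused eligible neuron always exists. Suppose that i was chosen after t′ flips and is eligible again after t > t′ flips. Subtracting the two instances of (11) gives

$$\sum_{t'<j\le t}(u_i,u_{i_j})\le\sqrt m/2.\tag{12}$$

We bound the left side from below, part by part.

- The type and the coarse coordinates contribute at least (d − q)(t − t′) ≥ t − t′.
- The fine coordinates contribute ½(κ_i, ξ_{t′} − ξ_t), which is O(L⁵).
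- The bulk contributes (β_i, λβ_r + e_t − e_{t′}) for some λ > 0. Since (3) holds at both times, this is at least −4Lm/θ.

Hence (12) forces t − t′ = O(Lm). At most min{g, O(Lm)} = O(kL) of the eligible neurons have therefore been used, and the chain can be continued.

After the chain, flip r, and then flip i_g, …, i₁ back. To see that these flips are allowed, note that the non-bulk coordinates number only O(L³), so

$$0.9\sqrt m\le(u_{i_t},u_r)\le2.1\sqrt m .$$

By (2) and (10), the gain of r is at least n/2 − 4.2g√m > 0. If the first flip of i_t had gain γ ∈ (0, √m], then by (2) its second flip has gain

$$2(u_{i_t},u_r)-\gamma\in[0.8\sqrt m,\;4.2\sqrt m].$$

We arrive at y^{s−1}. Joining these pieces gives a run from y^{2P} to y^P in which every helper flip has gain at most 5√m. The helper flips have total gain at least

$$1.8\,Pg\sqrt m\ge n^2/L^{22}.\tag{13}$$

**Step 3: Subdivision.** We first record two properties that hold w.o.p. for every pool H_ν with ν ≥ 1.

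(a) For every j ∉ H_ν and every integer G with |G| ≤ 5√m, there are Ω(PΔ/√m) neurons i ∈ H_ν with |(β_i, β_j) − G/3| ≤ Δ/25.

Indeed, given β_j, the products (β_i, β_j) are independent sums of m′ signs. Such a sum takes each value of the correct parity in [−2√m, 2√m] with probability Ω(1/√m). Now use Fact 3.

(b) For every z ∈ 𝒮, fewer than k neurons i ∈ H_ν have |(β_i, z)| > L‖z‖.

Indeed, 𝒮 is independent of the bulk vectors of H_ν. By Fact 1, the failure probability is at most (2n + 1)^k(2ne^{−L²/2})^k.

We modify the run in rounds ν = 1, …, ⌈L⌉. In round ν, each flip of a helper j with gain G > Δ is replaced by three flips i, j, i, where i ∈ H_ν. The triple has the same initial and final states as the flip it replaces. Different replacements therefore do not interfere, even if they use the same i.

Before round ν, all members of H_ν are +1 throughout the run. Also, each state of the run differs from a chain state in at most ν neurons: a driver, and one neuron from each earlier round.

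Consider a flip of a helper j, made from the state y, with gain G ∈ (Δ, 5√m]. Let z be the bulk sum of the associated chain state. The few additional changes move each coordinate of κ by O(L), so κ(y) is admissible.

Let I be the set of i ∈ H_ν with

$$|-y_j(\beta_i,\beta_j)-G/3|\le\Delta/25,\qquad|(\beta_i,z)|\le L\|z\|.$$

Since k ≤ g = o(PΔ/√m), properties (a) and (b) give |I| = Ω(PΔ/√m). Adding the O(L³) non-bulk coordinates, we find that every i ∈ I satisfies

$$|2(u_i,a_j)-2G/3|\le\Delta/10.\tag{14}$$

We look for i ∈ I which also satisfies

$$|\gamma_i(y)-G/3|\le\Delta/20.\tag{15}$$

For i ∈ I we have

$$|(\beta_i,\beta(y))|\le O(L^3m)+2L\|z\|+2\nu m=O(L^3M),$$

and ℓ(y) = O(dM). By (5), condition (15) is therefore satisfied by any neuron that meets a certain request with D = Δ/10. Since √m·M ≤ max{n, m^{3/2}}, the yield of this request is

$$\Omega\Bigl(\frac{P\Delta^2}{\sqrt m\,ML^4}\Bigr)=\Omega(L^6).$$

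The current run has at most 3^{⌈L⌉}P(2g + 1) ≤ n⁴ flips. It depends on the control vectors of H_ν only through their sum. By Lemma 3, w.o.p. the required i exists for every flip to be replaced.

By (2), the gains of the flips i, j, i are

$$\gamma_i(y),\qquad G-2(u_i,a_j),\qquad2(u_i,a_j)-\gamma_i(y).$$

Their sum is G. By (14) and (15), each is within 3Δ/20 < G/6 of G/3, so each lies in (0, G/2).

Thus a round preserves the total gain of the helper flips. After round ν, each helper flip has gain at most max{Δ, 5√m/2^ν}. After the last round all these gains are at most Δ, and their total is bounded below by (13).

Finally, the distance of every state from x is at most n/√d + 2P + g + ⌈L⌉. This is less than n/√(log log n), because d > 8 log L. ∎

**Proof of Theorems 1 and 2.** The Main Lemma gives T(x) ≥ n²/(L²²Δ), which is the lower bound in both theorems.

The upper bound is the classical energy argument. For m = o(n), an n × m matrix of random signs has operator norm (1 + o(1))√n with probability 1 − o(1) (Vershynin, 2012, Theorem 5.39). Then ‖c(y)‖² ≤ (1 + o(1))n² for all y.

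A flip of positive gain increases ‖c‖² by at least 4, so a run has at most (1 + o(1))n²/4 such flips. In the original coordinates, a flip of gain zero goes from −1 to +1. Two such flips of one neuron are separated by a flip of that neuron with positive gain. Every run therefore has at most (1 + o(1))n²/2 + n ≤ n² flips. ∎

## 6. HEAVY LOADS

When m > n/L²⁰, our estimates no longer make the bulk inputs of all helpers small. We use instead the helpers whose bulk input happens to be small, and we shorten the chains.

**Proof of Theorem 3.** Keep P, q, B and d, and now set

$$M=n/L^{20},\qquad g=\lfloor\sqrt m/L^{48}\rfloor,\qquad\Delta=m^{1/4}L^{26}.$$

Define K and κ\* from this M as before. Lemmas 2 and 3 hold with the same proofs. The pools now have size P′ = ⌊n/L⁴²⌋.

*Preparation.* Repeat Step 1, requiring only (7) of a suitable neuron. The union bound is now over e^{O(L⁴)} values of κ. The first two estimates in (9) still hold, and the states y^s are independent of all bulk vectors.

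The non-bulk coordinates contribute at least (1 − o(1))n to the gain of a driver, as before. The bulk contribution is Σ_{j≠r} y_j^s(β_r, β_j), a sum of (n − 1)m′ independent signs. By Fact 1, it is below −0.9n with probability at most

$$2e^{-0.81n/(2m)}\le2n^{-1.62}.$$

So, with probability 1 − o(1), every driver r_s has gain at least n/20 in y^s.

*Quiet helpers.* For given s and ν, put b = Σ_{j∉H_ν} y_j^sβ_j. Call i ∈ H_ν *quiet* if |(β_i, b)| ≤ M. By Fact 1, w.o.p. we have |(β_i, β_j)| ≤ L√m for all i ≠ j, and

$$\Bigl|\sum_{j\in H_\nu\setminus\{i\}}(\beta_i,\beta_j)\Bigr|\le L\sqrt{P'm}\le M\qquad(i\in H_\nu).$$

Suppose that i is quiet, and that y differs from y^s in at most g + L + 2 neurons, none of them i. The term (β_i, β_i) = m′ cancels m up to O(L³), and so

$$m-\ell(y)-(\beta_i,\beta(y))=O(M).\tag{16}$$

Fix j ∉ H_ν and an interval J ⊂ [−2√m, 2√m] of length D ≥ m^{1/4}. We claim that w.o.p. the number of quiet i ∈ H_ν with (β_i, β_j) ∈ J is

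$$\Omega\Bigl(P'\cdot\frac Mn\cdot\frac D{\sqrt m}\Bigr).\tag{17}$$

The components of b are independent sums of n − P′ signs. W.o.p. they are all at most L√n in absolute value, and ‖b‖² = Θ(nm). The latter follows from Hoeffding's inequality for the truncated squares. Also, w.o.p. |(b, β_j)| ≤ m + L√(nm).

Condition on such b and β_j. The random vector

$$\bigl((\beta_i,b)/\|b\|,\;(\beta_i,\beta_j)/\sqrt{m'}\bigr)$$

is a sum of independent centered vectors of length O(L/√m), and its covariance matrix tends to the identity. We use the two-dimensional Berry–Esseen theorem (Bentkus, 2005). It states that, after standardization, the probability of any convex set differs from its Gaussian probability by at most a constant times the sum of the third absolute moments. Here that error is O(L/√m).

The rectangle in question has Gaussian probability Ω(MD/(n√m)), because ‖b‖ = O(n). This is much larger than the error. Fact 3 now gives (17). We need it for only polynomially many choices of s, ν, j and J.

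*Chains.* Suppose that a set S ⊂ H₀ with |S| < g has been flipped. Let I consist of the quiet i ∈ H₀ ∖ S with √m ≤ (β_i, β_r) ≤ 2√m. By (16) and (17), the last two conditions in (11) form a request of yield

$$\Omega\Bigl(\frac{P'M}{n}\cdot\frac{\sqrt m}{ML^4}\Bigr)=\Omega(\sqrt m/L^{46})=\Omega(gL^2).$$

Indexing by s, S and the admissible integer vectors κ gives e^{O(gL)} requests. Lemma 3 therefore always supplies a next neuron, and it is unused by the definition of I. The bound ‖ξ_t‖ = O(L³), the admissibility of κ and the return path follow as in Step 2. The driver can still flip, since 4.2g√m < n/20.

*Subdivision.* In Step 3, replace the condition |(β_i, z)| ≤ L‖z‖ by quietness. By (16) and (17), each request has yield

$$\Omega\Bigl(\frac{P'M\Delta}{n\sqrt m}\cdot\frac{\Delta}{ML^4}\Bigr)=\Omega(L^6).$$

Lemma 3 applies in every round, and all helper gains are reduced to at most Δ. The distance bound is unchanged. Hence

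$$T(v^1)\ge\frac{1.8\,Pg\sqrt m}{\Delta}=\Omega\Bigl(\frac{nm^{3/4}}{L^{82}}\Bigr)=\Omega\Bigl(\frac{n^{7/4}}{L^{97}}\Bigr).\qquad∎$$

**Remark.** Subdivision prescribes two quantities for a helper, each to within Δ. One is its input, whose spread is about M. The other is its coupling to the flip being replaced, whose spread is about √m. With at most n candidates, the method requires nΔ² ≥ M√m, and this is why it stops being sharp at m = n^{2/3}. We do not know whether T(x) = n^{2−o(1)} for all larger m below n/(4 log n).

## REFERENCES

Angel, O., Bubeck, S., Peres, Y., & Wei, F. (2017). Local max-cut in smoothed polynomial time. *Proceedings of the 49th ACM Symposium on Theory of Computing*. arXiv:1610.04807.

Bentkus, V. (2005). A Lyapunov-type bound in R^d. *Theory of Probability and Its Applications*, 49, 311–323.

Floréen, P. (1991). Worst-case convergence times for Hopfield memories. *IEEE Transactions on Neural Networks*, 2, 533–535.

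Fogelman, F., Goles, E., & Weisbuch, G. (1983). Transient length in sequential iteration of threshold functions. *Discrete Applied Mathematics*, 6, 95–98.

Goles, E., & Martínez, S. (1989). Exponential transient classes of symmetric neural networks for synchronous and sequential updating. *Complex Systems*, 3, 589–597.

Haken, A., & Luby, M. (1988). Steepest descent can take exponential time for symmetric connection networks. *Complex Systems*, 2, 191–196.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences USA*, 79, 2554–2558.

Klee, V., & Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III* (pp. 159–175). Academic Press.

Komlós, J., & Paturi, R. (1988). Convergence results in an associative memory model. *Neural Networks*, 1, 239–250.

Liu, G., & Kunisky, D. (2025). Empirical universality and non-universality of local dynamics in the Sherrington–Kirkpatrick model. arXiv:2511.17428.

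McEliece, R. J., Posner, E. C., Rodemich, E. R., & Venkatesh, S. S. (1987). The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, 33, 461–482.

Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B*, 23, 68–74.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* (pp. 210–268). Cambridge University Press.
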